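## THE EXACT ALMOST SURE RATE OF MONOTONE STOCHASTIC APPROXIMATION IN $\mathbb R^d$ WITH BOUNDED NONDEGENERATE ERRORS

Claude

*Autonomous unpublished manuscript*

Let $X\subset\mathbb R^d$ be compact and convex, let $\Pi$ be the projection onto $X$, and let $\zeta_1,\zeta_2,\dots$ be independent random elements with common law $\mu$. Starting from a point $x_1\in X$, form the Robbins–Monro process [1]

$$x_{n+1}=\Pi(x_n-a_ny_n),\qquad y_n=g(x_n,\zeta_n)+e(x_n,\zeta_n).\tag{1}$$

Here $g$ and $e$ are measurable and $\int e(x,\cdot)\,d\mu=0$, so the regression function is $M(x)=\int g(x,\cdot)\,d\mu$. Let $\Sigma(x)$ be the covariance matrix of $g(x,\zeta_1)$. We ask how fast, with probability 1, $x_n$ tends to the root $\theta$.

For $d=1$, convergence was proved by BLUM [2]. MAJOR [3] found the exact order $\sqrt{\log\log n/n}$ for bounded, identically distributed errors, $a_n=1/n$ and $\frac12<M'(\theta)<\infty$. The constant was found in [4], and multivariate and compact laws in [5], [6]. These laws assume a nonsingular derivative at $\theta$. Without one, the results known to us are limit theorems in distribution [7], [8], rates in the mean [9], almost sure upper bounds [10], and worst-case rates over classes of convex functions [11], [12].

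We determine the almost sure rate of each individual process, with its constant, for monotone $M$ under the conditions below. The function $M$ need not be a gradient. It may be flat in some directions and discontinuous in others, and $\theta$ may lie on the boundary of $X$.

- (I) $|g|+|e|\le G$; $\langle g(x,\zeta)-g(x',\zeta),x-x'\rangle\ge0$ for all $x,x',\zeta$; and $\sup_{|x-\theta|\le s}\int|e(x,\cdot)|^2d\mu\to0$ as $s\to0$.
- (II) Every solution of the mean equation $z'=-M(z)$ on $X$, understood as in (2) below, tends to $\theta$.
- (III) $\Sigma(x)\ge\sigma_0^2I$ near $\theta$, for some $\sigma_0>0$.
- (IV) $\mu\{\langle g(x,\zeta),x-\theta\rangle<0\}>0$ for some $x\in X$.
- (V) $a_n>0$ is nonincreasing, $na_n$ is nondecreasing, and $a_n\log n\to0$.

Condition (I), with $e=0$, covers the stochastic subgradient method for all convex losses with uniformly bounded subgradients. It also covers a bounded monotone $M$ observed with a bounded error that is mean square continuous at $\theta$: let $g$ be $M$ plus the error at $\theta$.

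Condition (II) follows from Blum's condition that $\inf_{|x-\theta|\ge s}\langle M(x),x-\theta\rangle>0$ for all $s>0$. Condition (IV) says that $\theta$ is not a root of every single observation. It matters only at sharp roots, for if it fails, then (III) forces $\langle M(x),x-\theta\rangle\ge\sigma_0^2|x-\theta|/G$ near $\theta$.

The rate is given by a deterministic control problem. For a probability density $q$ with respect to $\mu$ put

$$H(q)=\int q\log q\,d\mu,\qquad g_q(x)=\int g(x,\cdot)\,q\,d\mu.$$

A *control* is a step function $t\mapsto q_t$ on an interval $[0,T]$, and its *cost* is $\int_0^TH(q_t)\,dt$. A *path* for this control is a $G$-Lipschitz curve $z$ in $X$ such that, for almost every $t$,

$$\langle z'(t),z(t)-x\rangle\le\langle g_{q_t}(x),x-z(t)\rangle\qquad\text{for all }x\in X.\tag{2}$$

This is the usual weak form of the projected equation $z'=-g_{q_t}(z)$. Let $K(\varepsilon)$ be the closure of the set of endpoints of paths from $\theta$ of any duration and of cost at most $\varepsilon$. Let $R(\varepsilon)=\max_{x\in K(\varepsilon)}|x-\theta|$, and put

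$$N_n=3+\sum_{k\le n}\Big(\frac{a_k}{R(a_k)}\Big)^2,\quad L_n=\log N_n,\quad K_n=K(a_nL_n),\quad r_n=R(a_nL_n).\tag{3}$$

Informally, the process forgets its past in $(R(a_k)/a_k)^2$ steps, so $N_n$ counts the independent trials made up to time $n$.

**THEOREM 1.** *Assume* (I)–(V) *and*

- (VI) $r_n^2=o(na_n^2L_n)$,

*which holds automatically if $\liminf\sqrt n\,a_n>0$. Then with probability 1*

$$\operatorname{dist}(x_n,K_n)=o(r_n)\qquad\text{and}\qquad\limsup_{n\to\infty}\frac{|x_n-\theta|}{r_n}=1.$$

*Moreover, for every nonrandom sequence $p_n\in K_n$ we have $\liminf|x_n-p_n|/r_n=0$ with probability 1.*

Thus for the common choice $a_n=c/\sqrt n$ no smoothness or growth condition on $M$ is needed. The case of [3], where $a_n=1/n$ and the slope is finite, lies on the boundary of (VI) and is not covered.

Call the problem *convex* if $M(x)$ is, for each $x$, a subgradient at $x$ of a convex function $f$ on $X$ that attains its minimum $0$ only at $\theta$. Then (II) holds, and the answer becomes explicit. Put

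$$S(t)=\{x\in X:f(x)\le t\},\qquad\rho(t)=\max_{x\in S(t)}|x-\theta|,$$

and define $N_n^*$ as in (3), with $\rho$ in place of $R$.

**THEOREM 2.** *For a convex problem satisfying* (I), (III), (IV) *we have $R(\varepsilon)\asymp\rho(\varepsilon)$ as $\varepsilon\to0$. Hence, under* (V) *and* (VI), *$\limsup|x_n-\theta|/\rho(a_n\log N_n^*)$ is positive and finite with probability 1.*

*Suppose also that $\rho(t)/t\to\infty$ as $t\to0$, and that $\Sigma$ is continuous at $\theta$ with $\Sigma(\theta)=\sigma^2I$. Then the Hausdorff distance between $K(\varepsilon)$ and $S(\sigma^2\varepsilon/2)$ is $o(R(\varepsilon))$. Hence, under* (V) *and* (VI), *with probability 1*

$$\limsup_{n\to\infty}\frac{|x_n-\theta|}{\rho\big(\tfrac12\sigma^2a_n\log N_n^*\big)}=1.$$

The distance is governed by the flattest direction of $f$. Under a regularity condition, the value $f(x_n)$ is governed by the steepest one.

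**THEOREM 3.** *Consider a convex problem satisfying* (I), *with $\theta$ interior to $X$, $\Sigma$ continuous at $\theta$, and $\Sigma(\theta)=\sigma^2I$, $\sigma>0$. Suppose that $f(\theta-2x)\le Cf(\theta+x)$ for small $x$, and that $\max_{|x|\le s}f(\theta+x)\asymp s^\beta$ as $s\to0$, where $\beta>1$. If $a_n=cn^{-\alpha}$ with $0<\alpha\le\frac12$, then with probability 1*

$$\limsup_{n\to\infty}\frac{f(x_n)}{a_n\log n}=\frac{\sigma^2}2\Big(1-2\alpha+\frac{2\alpha}\beta\Big).$$

The two conditions on $f$ hold when $f$ is a polynomial, $\beta$ being its order of vanishing at $\theta$. Finally, (VI) cannot simply be dropped, and $\frac12$ is the exact limit of the step exponents for which every problem has such a law.

**THEOREM 4.** *Let $a_n=n^{-\alpha}$ with $\frac12<\alpha\le1$. There is a convex problem with $d=1$, satisfying* (I)–(V), *for which no nonrandom sequence $b_n>0$ gives $0<\limsup|x_n-\theta|/b_n<\infty$ with probability 1.*

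As in [3], we use one-sided inequalities and never linearize. The sets $K(\varepsilon)$ are level sets of a Freidlin–Wentzell quasi-potential [13], and deviations of fixed size in stochastic approximation were studied, for example, in [14]. Here the deviations shrink and $M$ need have no scaling limit, so the estimates must be uniform over monotone maps. We obtain them by conditioning on a rare event and reading its entropy as the cost of a control. This device comes from MARTON [15] and DUPUIS and ELLIS [16].

From now on $\theta=0$ and $t_n=a_1+\dots+a_{n-1}$. The letter $C$ denotes constants depending only on the process. A path with $q\equiv1$ is called *free*, and $\Phi_T(x)$ is the endpoint of the free path of duration $T$ from $x$.

All our comparisons rest on one inequality, of a kind familiar from the theory of monotone operators [17]. Let $z$ be a $G$-Lipschitz curve in $X$ satisfying (2) with $g_{q_t}(x)$ replaced by some $V_t(x)$, $|V|\le2G$. Let $x\in X$ and $|y|\le G$, and let $\bar V$ be the mean of $V_t(x)$ over $[s,s+h]$. Integration of (2) gives

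$$|x-z(s+h)|^2\le|x-z(s)|^2+2h\langle\bar V,x-z(s)\rangle+2G^2h^2.$$

Since $\Pi$ does not increase distances to points of $X$,

$$|\Pi(x-hy)-z(s+h)|^2\le|x-z(s)|^2-2h\langle y-\bar V,x-z(s)\rangle+5G^2h^2.\tag{4}$$

We combine this with a fact about nonnegative numbers, proved by induction:

$$D_{j+1}^2\le D_j^2+2b_jD_j+c_j\ \text{ for all }j\quad\Longrightarrow\quad D_j\le D_0+\sum_{i<j}b_i+\Big(\sum_{i<j}c_i\Big)^{1/2}.\tag{5}$$

**LEMMA 1.** *A control and a starting point determine exactly one path. Paths $z,\tilde z$ with controls $q,\tilde q$ satisfy*

$$|z(T)-\tilde z(T)|\le|z(0)-\tilde z(0)|+G\int_0^T\|q_t-\tilde q_t\|_{L^1(\mu)}\,dt.$$

*In particular, a path of cost $\gamma$ ends within $G\sqrt{2\gamma T}$ of $\Phi_T(z(0))$.*

PROOF. Take a partition of mesh $h$ containing the jumps of the control, and form the Euler polygon $z_{j+1}=\Pi(z_j-h_jg_q(z_j))$. It is $G$-Lipschitz. As $g_q$ is monotone, for every $x\in X$

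$$|z_{j+1}-x|^2\le|z_j-x|^2+2h_j\langle g_q(x),x-z_j\rangle+G^2h_j^2.$$

Hence every uniform limit point of these polygons, as $h\to0$, is a path.

By (4) and (5), the asserted inequality holds between any path for $q$ and the polygon for $\tilde q$, with an extra term $3G\sqrt{hT}$. For equal data this proves uniqueness and the convergence of the polygons. Letting $h\to0$ then gives the inequality. The last statement follows from Pinsker's inequality $\|q-1\|_1\le\sqrt{2H(q)}$. ∎

Putting $x=z(t)/2$ in (2) shows that Blum's condition implies (II). Under (II) the 1-Lipschitz maps $\Phi_T$ tend to $0$ uniformly on $X$, and $\Phi_t(0)=\lim_s\Phi_t(\Phi_s(0))=0$. So $|z|$ does not increase along a free path, and a path from $0$ can be prolonged backwards at no cost by letting it rest.

The next lemma shows that one can follow a given curve, and catch up with it.

**LEMMA 2.** *Suppose $\Sigma\ge\sigma^2I$ in the ball of radius $s_0$, and put $v_0=\sigma^2/(2G)$. Let $z$ be a $G$-Lipschitz curve in $X$ on $[0,T]$ satisfying* (2) *with $M(x)-u(t)$ in place of $g_{q_t}(x)$. Let $v\ge0$ and $|u|+v\le v_1\le v_0$, and let $x\in X$ satisfy $\max|z|+|x-z(0)|<s_0$. Then for every $\delta>0$ some path of duration $T$ from $x$ ends within $(|x-z(0)|-vT)_++\delta$ of $z(T)$ and costs at most*

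$$\frac{1+v_1/v_0}{2\sigma^2}\int_0^T(|u|+v)^2dt.$$

PROOF. For $|x'|\le s_0$ and $|p|\le v_1$ put $\varphi=\langle\Sigma(x')^{-1}p,\ g(x',\cdot)-M(x')\rangle$. Then $|\varphi|\le v_1/v_0$, so $q=1+\varphi$ is a density, and $g_q(x')=M(x')+p$. Since $(1+\varphi)\log(1+\varphi)\le\varphi+\frac12\varphi^2(1+|\varphi|)$, we have

$$H(q)\le(1+v_1/v_0)|p|^2/(2\sigma^2).$$

Divide $[0,T]$ into steps of length $h$ and build a polygon $x^0=x$, $x^{j+1}=\Pi(x^j-hg_{q_j}(x^j))$. Here $q_j$ is the above density for $x'=x^j$ and $p=v\omega_j-\bar u_j$, where $\bar u_j$ is the mean of $u$ over the step and $\omega_j$ is the unit vector along $x^j-z(jh)$, or $0$ if these points coincide. For $D_j=|x^j-z(jh)|$, (4) gives

$$D_{j+1}^2\le D_j^2-2hvD_j+5G^2h^2\le(D_j-hv)_+^2+5G^2h^2.$$

By induction $D_j\le(D_0-jhv)_++3Gh\sqrt j$. For small $h$ the polygon therefore stays in the ball of radius $s_0$, as the construction requires. The path with control $(q_j)$ ends within $3G\sqrt{hT}$ of the polygon, and Jensen's inequality bounds its cost. ∎

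Take $u=0$ and $v=|x-x'|/T$. If $x,x'$ are near $0$ and $|x-x'|\le v_0T$, we find that $\Phi_T(x')$ can be approached arbitrarily closely from $x$, in time $T$, at cost at most

$$|x-x'|^2/(\sigma_0^2T).\tag{6}$$

Put $\tau(\varepsilon)=R(\varepsilon)^2/\varepsilon$. Part (c) of the next lemma says that the starting point is forgotten in a time of this order, whatever the shape of $M$.

**LEMMA 3.** (a) *$R(\varepsilon)\to0$ as $\varepsilon\to0$, and $R(\varepsilon)\ge c_0\varepsilon$ for small $\varepsilon$, with $c_0>0$.*

(b) *For small $\varepsilon$ and all $\delta\le\frac12$, the set $K(\varepsilon)$ lies within $C\sqrt\delta\,R(\varepsilon)$ of $K((1-\delta)\varepsilon)$. Consequently $R(2\varepsilon)\le\kappa R(\varepsilon)$ for a constant $\kappa$, and $R(\varepsilon')\sim R(\varepsilon)$ when $\varepsilon'\sim\varepsilon\to0$.*

(c) *Given $B,\delta>0$ there is an $A$ such that the following holds for small $\varepsilon$, $r=R(\varepsilon)$ and $T\ge A\tau(\varepsilon)$. If $z$ is a path on $[0,T]$ of cost $\gamma\le2\varepsilon$, and $|z(0)|,|x|\le Br$, then some path of duration $T$ from $x$, of cost at most $\gamma+\delta\varepsilon$, ends within $\delta r$ of $z(T)$.*

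PROOF. (a) Lemma 1, applied to the last $T$ units of time, gives $R(\varepsilon)\le\max_X|\Phi_T|+G\sqrt{2\varepsilon T}$ for every $T$. So $R(\varepsilon)\to0$.

By (IV) there are a point $x$ and a bounded density $q$ with $\langle g_q(x),x\rangle=-2c<0$. For the path from $0$ with constant control $q$, (2) gives $|z(t)-x|^2\le|x|^2-2ct$ when $t\le c/G^2$. Thus $|z(t)|\ge ct/|x|$ at cost $tH(q)$, which proves (a).

Now $\tau(\varepsilon)\ge c_0R(\varepsilon)$, so (6) provides constants $A_0(B,\delta)$ with the following property for small $\varepsilon$.

(7) *If $|x|,|x'|\le BR(\varepsilon)$ and $T\ge A_0(B,\delta)\tau(\varepsilon)$, then $\Phi_T(x')$ can be approached arbitrarily closely from $x$ in time $T$ at cost at most $\delta\varepsilon$. In particular $\Phi_T(x')\in K(\delta\varepsilon)$.*

(b) Put $T_0=A_0(1,\frac12)\tau(\varepsilon)$. Take a path from $0$ of cost at most $\varepsilon$, prolonged so that its duration exceeds $T_0$.

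If it spends at least $\delta\varepsilon$ in its last $T_0$ units of time, make it free from the moment in this period when exactly $\delta\varepsilon$ remains to be spent. The new endpoint lies in $K((1-\delta)\varepsilon)$. Otherwise make it free during the whole period. By (7) the new endpoint then lies in $K(\varepsilon/2)$.

In both cases the endpoint moves by at most $G\sqrt{2\delta\varepsilon T_0}=C\sqrt\delta\,R(\varepsilon)$. So $R((1-\delta)\varepsilon)\ge(1-C\sqrt\delta)R(\varepsilon)$, and the two consequences follow.

(c) Comparison with the path from $0$ having the same control gives

$$|z(t)|\le(B+\kappa)r\qquad\text{for all }t.\tag{8}$$

Put $A_1=A_0(B+\kappa,\delta)$ and $T_1=A_1\tau(\varepsilon)$. Choose an integer $J$ with $2G\sqrt{A_1/J}\le\delta/2$, and let $A=JA_1$. Some interval $[s,s+T_1]\subset[0,T]$ carries cost at most $2\varepsilon/J$. By Lemma 1, $z(s+T_1)$ is within $\delta r/2$ of $\Phi_{T_1}(z(s))$.

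Let the new path be free until time $s$, then come within $\delta r/2$ of $\Phi_{T_1}(z(s))$ by (7), and afterwards use the control of $z$. In this last part its distance from $z$ does not grow. ∎

We turn to the random process. We shall use the entropy inequality $\int\xi q\,d\mu\le H(q)+\log\int\exp(\xi)\,d\mu$.

**LEMMA 4.** *There is a bounded function $\eta$, with $\eta(s)\to0$ as $s\to0$, for which the following holds. Start the process at time $n$ from a given point $x_n$. For $m>n$, $s>0$ and $H^*\ge0$ put*

$$\Delta=\Big(\sum_{k=n}^{m-1}a_k^2\Big)^{1/2}\big(3G+\eta(s)\sqrt{H^*}\big).$$

(a) *Let $Q$ be a law of $(\zeta_n,\dots,\zeta_{m-1})$ with relative entropy at most $H^*$ with respect to $P$, and let $q_k$ be the conditional density of $\zeta_k$ given its predecessors. Let $z$ be the random path on $[t_n,t_m]$ from $x_n$ with control $q_k$ on $[t_k,t_{k+1})$. If $\nu\in[n,m]$ is a stopping time of $(x_k)$ and $|x_k|\le s$ for $k<\nu$, then $E_Q|x_\nu-z(t_\nu)|^2\le\Delta^2$.*

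(b) *Let $z$ be a nonrandom path on $[t_n,t_m]$ from $x_n$ of cost at most $a_mH^*$. If $b>\Delta$ and $\max|z|\le s-b$, then*

$$P\big(|x_m-z(t_m)|\le b\big)\ge\exp\Big(-\frac{H^*+\log2}{1-\Delta^2/b^2}\Big).$$

PROOF. Let $|x|\le s$, and let $\xi$ be the component of $e(x,\cdot)$ along a unit vector. For $\lambda>0$,

$$\log\int\exp(\lambda\xi)\,d\mu\le\min\big(\lambda^2\exp(\lambda G)\operatorname{Var}\xi,\ \lambda G\big)\le\tfrac14\eta(s)^2\lambda^2.$$

By (I) we may choose $\eta$ here with $\eta(s)\to0$. The entropy inequality, optimized over $\lambda$, gives $|\int e(x,\cdot)q\,d\mu|\le\eta(s)\sqrt{H(q)}$.

(a) As a limit of polygons, $z(t_k)$ is a measurable function of $\zeta_n,\dots,\zeta_{k-1}$. Apply (4) with $x=x_k$, $y=y_k$, $h=a_k$ and $\bar V=g_{q_k}(x_k)$. Under $Q$ the conditional mean of $y_k-\bar V$ is $\int e(x_k,\cdot)q_k\,d\mu$. So the $L^2(Q)$ norms $D_k$ of $x_{k\wedge\nu}-z(t_{k\wedge\nu})$ satisfy

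$$D_{k+1}^2\le D_k^2+2a_k\eta(s)\big(E_QH(q_k)\big)^{1/2}D_k+5G^2a_k^2.$$

By the chain rule for entropy, $\sum E_QH(q_k)\le H^*$. Now use (5) and the Schwarz inequality.

(b) Let $q_k$ be the mean of the control over $[t_k,t_{k+1})$, and let $Q$ be the product of the laws $q_k\,d\mu$. By convexity of $H$, its relative entropy is at most $H^*$. Only these means enter (4), so the proof of (a) applies to $z$.

Let $\nu$ be the first $k\le m$ with $|x_k|>s$, or $m$ if there is none. The inequality $|x_\nu-z(t_\nu)|\le b$ forces $\nu=m$. Hence the event $F=\{|x_m-z(t_m)|\le b\}$ has $Q(F)\ge1-\Delta^2/b^2$. Restricting the relative entropy to the partition $\{F,F^c\}$ gives $Q(F)\log(1/P(F))\le H^*+\log2$. ∎

Put $\varepsilon_n=a_nL_n$ and $w_n=\tau(\varepsilon_n)/a_n$. By Lemma 3(a), $N_n=O(n)$. Hence $\varepsilon_n\to0$ and $r_n\to0$, which shows that (VI) holds when $\liminf\sqrt n\,a_n>0$.

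Assume (VI), that is, $w_n=o(n)$. Then $N_n\to\infty$, since for bounded $L_n$ condition (VI) would give $n(a_n/R(a_n))^2\to\infty$, a contradiction. Also $w_n\ge c_0^2L_n\to\infty$. By Lemma 3(b), $R(a_n)\le r_n\le L_n^CR(a_n)$ for large $n$, and so

$$L_n^{-C}\le w_n\big(a_n/R(a_n)\big)^2\le L_n^C.$$

Fix $A$, and let $n\le k\le n+3Aw_n$. Then $a_k\sim a_n$ by (V), and the last display gives $N_k-N_n=o(N_n)$. By Lemma 3(b), the numbers $\varepsilon_k,r_k,w_k$ are also asymptotically equal to their values at $n$, uniformly in $k$.

Starting from a large $n_0$, define blocks by $n_{j+1}=n_j+\lceil Aw_{n_j}\rceil$. The increments $N_{n_{j+1}}-N_{n_j}$ lie between two fixed powers of $\log N_{n_j}$. Comparison with $\int s^{-1-\delta/2}ds$ and $\int s^{-1}ds$ gives, for every $\delta>0$,

$$\lim_{n_0\to\infty}\sum_jN_{n_j}^{-1-\delta}=0,\qquad\sum_jN_{n_j}^{-1+\delta}=\infty.\tag{9}$$

**LEMMA 5.** *Given $B\ge2$ and $0<\delta<\frac1{10}$ there is an $A$ such that the following holds for large $n$ and $n'=n+\lceil Aw_n\rceil$, with $C$ independent of $B$ and $\delta$. If the process starts at time $n$ with $|x_n|\le Br_n$, then*

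(a) $P\big(\operatorname{dist}(x_k,K_k)>C\sqrt\delta\,r_k\text{ for some }k\in[n',n+3Aw_n]\big)\le N_n^{-1-\delta}$;

(b) $P\big(|x_{n'}-p|\le C\sqrt\delta\,r_{n'}\big)\ge N_n^{-1+\delta}$ *for every $p\in K_{n'}$.*

PROOF. We omit the index $n$ from $L,\varepsilon,r,w$. Let $A$ be twice the constant of Lemma 3(c). That lemma then applies to all durations $T\ge t_{n'}-t_n$. Put $m=\lfloor n+3Aw\rfloor$ and $s=(B+\kappa+1)r$. Since $\sum_{k=n}^{m-1}a_k^2\le3Ar^2/L$, in Lemma 4 we have $\Delta=o(r)$ whenever $H^*\le2L$.

(a) Let $E$ be the event that for some $k\in[n,m]$

$$|x_k|>s,\qquad\text{or}\qquad k\ge n'\ \text{ and }\ \operatorname{dist}\big(x_k,K((1+3\delta)\varepsilon)\big)>2\delta r.$$

Let $\nu$ be the first such $k$, and let $\nu=m$ off $E$. By Lemma 3(b) it suffices to show that $P(E)\le\exp(-(1+\delta)L)$.

Suppose not. Then $Q=P(\cdot\mid E)$ has relative entropy $-\log P(E)<(1+\delta)L$. The path $z$ of Lemma 4(a) has cost $\sum a_kH(q_k)$, whose $Q$-mean is at most $(1+\delta)\varepsilon$. So the cost is at most $(1+2\delta)\varepsilon$ with $Q$-probability at least $\delta/(1+2\delta)$. Also $|x_\nu-z(t_\nu)|\le\delta r$ with $Q$-probability tending to 1.

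For large $n$, some outcome in $E$ therefore has both properties. For this outcome (8) gives $|x_\nu|\le s$. If $\nu\ge n'$, then Lemma 3(c) with $x=0$ puts $z(t_\nu)$ within $\delta r$ of $K((1+3\delta)\varepsilon)$. Thus both alternatives in the definition of $E$ fail at $\nu$, a contradiction.

(b) By Lemma 3(b), $p$ is within $C\sqrt\delta\,r$ of the endpoint of a path from $0$ of cost at most $(1-4\delta)\varepsilon$. Prolong this path if necessary, and keep its final part of duration $t_{n'}-t_n$. By Lemma 3(c), some path of the same duration from $x_n$, of cost at most $(1-3\delta)\varepsilon$, ends within $\delta r$ of that endpoint. It satisfies (8). Apply Lemma 4(b) to it, with final time $n'$, $H^*=(1-2\delta)L$ and $b=\delta r$. ∎

It remains to bring the process down to the scale $r_n$.

**LEMMA 6.** *With probability 1, $|x_n|\le2\kappa r_n$ for infinitely many $n$.*

PROOF. Lemma 4(a) with $Q=P$ gives

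$$E\big(|x_m-\Phi_{t_m-t_n}(x_n)|^2\mid x_n\big)\le9G^2\sum_{k=n}^{m-1}a_k^2.\tag{10}$$

Taking $t_m-t_n$ close to a large fixed $T$, we see that $x_m\to0$ in probability.

Put $A_2=A_0(2\kappa,1)$. By (VI), fix a large $n^*$ such that $\tau(\varepsilon_k)\le ka_k/(40A_2)$ for $k\ge n^*$. If $n>n^*$ and $\varepsilon_n\le\varepsilon<\varepsilon_{n^*}$, then $\varepsilon_{k+1}\le\varepsilon<\varepsilon_k\le2\varepsilon_{k+1}$ for some $k\in[n^*,n)$. Therefore

$$\tau(\varepsilon)\le2\tau(\varepsilon_k)\le na_n/(20A_2).$$

Let $\gamma_j=2^{-j}\varepsilon_{n^*}$ and take a large $m_0$. As long as $\varepsilon_{m_j}\le\gamma_{j+1}$, define

$$m_{j+1}=m_j+\lceil2A_2\tau(\gamma_{j+1})/a_{m_j}\rceil\le\tfrac54m_j.$$

Then $a_{m_{j+1}}\ge\frac45a_{m_j}$ and $t_{m_{j+1}}-t_{m_j}\ge A_2\tau(\gamma_{j+1})$. The numbers $u_j=a_{m_j}/\gamma_{j+1}$ satisfy $u_{j+1}\ge\frac85u_j$, while $u_j\le1/L_{m_0}$ as long as the construction continues. So it stops at some $J$, with $\varepsilon_{m_J}>\gamma_{J+1}$ and $\sum_{j<J}u_j\le3/L_{m_0}$.

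Suppose $j<J$ and $|x_{m_j}|\le2R(\gamma_j)$. By (7), the free path from $x_{m_j}$ is in $K(\gamma_{j+1})$ at time $t_{m_{j+1}}$. By (10) and Chebyshev's inequality, $|x_{m_{j+1}}|>2R(\gamma_{j+1})$ has conditional probability at most $9G^2(2A_2u_j+u_j^2/c_0^2)\le Cu_j$.

Also $P(|x_{m_0}|\le2R(\gamma_0))\to1$ as $m_0\to\infty$. Hence $|x_{m_J}|\le2R(\gamma_J)\le2\kappa r_{m_J}$ with probability tending to 1. As $m_J\ge m_0$, the lemma follows. ∎

**PROOF of Theorem 1.** Apply Lemma 5 with $B=2\kappa$ and $\delta$ so small that $C\sqrt\delta\le1$. Suppose $n_0$ is large and $|x_{n_0}|\le Br_{n_0}$, and form the blocks $n_j$.

If the event of Lemma 5(a) does not occur for $n=n_j$, then $|x_{n_{j+1}}|\le2r_{n_{j+1}}$, so the lemma applies again at $n_{j+1}$. Since $n_{j+2}\le n_j+3Aw_{n_j}$, the successive ranges of $k$ cover all $k\ge n_1$. Thus, with conditional probability at least $1-\sum_jN_{n_j}^{-1-\delta}$,

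$$\operatorname{dist}(x_k,K_k)\le C\sqrt\delta\,r_k\qquad\text{for all }k\ge n_1.$$

Take for $n_0$ the first $n\ge m$ with $|x_n|\le Br_n$, which is finite by Lemma 6. Let $m\to\infty$, using (9), and then let $\delta\to0$. This gives $\operatorname{dist}(x_n,K_n)=o(r_n)$ with probability 1, and hence $\limsup|x_n|/r_n\le1$.

Now fix a large nonrandom $n_0$. With probability 1, $|x_{n_j}|\le Br_{n_j}$ for all large $j$. By Lemma 5(b) and (9), the conditional probabilities of the events

$$|x_{n_{j+1}}-p_{n_{j+1}}|\le C\sqrt\delta\,r_{n_{j+1}},$$

given the past up to $n_j$, have an infinite sum. By Lévy's extension of the Borel–Cantelli lemma, infinitely many of these events occur. As $\delta$ is arbitrary, $\liminf|x_n-p_n|/r_n=0$. Choosing $|p_n|=r_n$ completes the proof. ∎

*Remark.* The proof works for any starting time and point. Suppose the process is run in $\mathbb R^d$ without projection, and the conditions hold for a closed ball $X$ about $\theta$. On the event $x_n\to\theta$ it eventually coincides with a projected process. So the conclusions hold almost surely on this event.

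For convex problems we need the Moreau envelope

$$F_\lambda(z)=\min_{p\in X}\Big(f(p)+\frac{|z-p|^2}{2\lambda}\Big).$$

The following facts are standard [17]. If $p$ is the minimizer, then $|p|\le|z|$, and $s=(z-p)/\lambda$ is both the gradient of $F_\lambda$ at $z$ and a subgradient of $f$ on $X$ at $p$. Further, $\partial F_\lambda/\partial\lambda=-|s|^2/2$, and $F_\lambda\le f\le F_\lambda+G^2\lambda/2$ on $X$. Monotonicity of subgradients gives

$$\langle M(x),s\rangle\ge|s|^2\qquad\text{for }x=z\text{ and for }x=(z+p)/2.\tag{11}$$

The gradient flow of $f$ on $X$ is a free path. Along it, $-z'$ is a subgradient at $z$, the speed $|z'|$ is nonincreasing and at most $|M(z(0))|$, and $\frac d{dt}f(z)=-|z'|^2$ almost everywhere ([17], Theorems 3.1 and 3.2). Finally, convexity gives $S(ct)\subset cS(t)$ for $c\ge1$, so $\rho(t)/t$ is nonincreasing.

**PROOF of Theorem 2.** Suppose $\sigma_-^2I\le\Sigma\le\sigma_+^2I$ near $0$, with $\sigma_->0$. Pinsker's inequality, and Bernstein's bound combined with the entropy inequality, give there

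$$|g_q-M|\le b(q):=\min\big(G\sqrt{2H(q)},\ \sigma_+\sqrt{2H(q)}+GH(q)\big).$$

Let $z$ be a path from $0$ of cost at most $\varepsilon$, with $\varepsilon$ small. Put $x=(z+p)/2$ in (2). By (11),

$$\frac d{dt}F_\lambda(z)\le-|s|^2+b(q_t)|s|.$$

The first bound for $b$ gives $F_\lambda(z)\le G^2\varepsilon/2$ at all times. Letting $\lambda\to0$, we get $K(\varepsilon)\subset S(G^2\varepsilon/2)$, so $R\le C\rho$. If $\rho(t)/t$ is bounded, Lemma 3(a) gives the reverse inequality. We may therefore assume $\rho(t)/t\to\infty$.

Fix $\delta\in(0,1)$ and take $\lambda=\delta\rho(\varepsilon)^2/\varepsilon$. Then

$$|s|\le\sqrt{2F_\lambda/\lambda}\le G\sqrt{\varepsilon/\lambda}\to0\qquad(\varepsilon\to0).$$

The second bound for $b$ now gives $f(p)\le F_\lambda(z)\le(\sigma_+^2/2+o(1))\varepsilon$, while $|z-p|=\lambda|s|\le G\sqrt\delta\,\rho(\varepsilon)$. As $\delta$ is arbitrary, $K(\varepsilon)$ lies within $o(\rho(\varepsilon))$ of $S(\sigma_+^2\varepsilon/2)$.

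Conversely, let $f(x)\le\gamma=(1-\delta)\sigma_-^2\varepsilon/2$, and let $z$ be the free path from $x$. Since $\int|z'|^2dt\le\gamma$, with the same $\lambda$ we have

$$|z(\lambda)-x|\le G\sqrt\delta\,\rho(\varepsilon),\qquad|z'(t)|\le\sqrt{\gamma/\lambda}=o(1)\quad(t\ge\lambda).$$

Consider the reversed curve $\hat z(t)=z(T-t)$, $0\le t\le T-\lambda$. Its derivative is a subgradient at $\hat z$, so $\langle\hat z'-M(x'),\hat z-x'\rangle\ge0$ for all $x'\in X$. This is the hypothesis of Lemma 2 with $u=2\hat z'$.

That lemma, with $v=0$, gives a path from $0$ that ends within $|z(T)|+1/T$ of $z(\lambda)$ and costs at most $(1+o(1))2\gamma/\sigma_-^2\le\varepsilon$. Letting $T\to\infty$, we get $z(\lambda)\in K(\varepsilon)$. Hence $S(\sigma_-^2\varepsilon/2)$ lies within $o(\rho(\varepsilon))$ of $K(\varepsilon)$.

This proves $R\asymp\rho$. Under the additional assumption on $\Sigma$, both $\sigma_\pm$ may be taken arbitrarily close to $\sigma$, which proves the statement on the Hausdorff distance. Under (V) and (VI) we have $\log N_n^*\sim L_n$, and the remaining statements follow from Theorem 1. ∎

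**COROLLARY.** *Consider a convex problem satisfying* (I), (III), (IV), *with $\rho(t)\sim bt^\gamma$ as $t\to0$. Let $a_n=cn^{-\alpha}$, where $0<\alpha\le1$ and $\chi=1-2\alpha(1-\gamma)>0$. Then with probability 1*

$$0<\limsup_{n\to\infty}\Big(\frac{n^\alpha}{\log n}\Big)^\gamma|x_n-\theta|<\infty.$$

*If $\gamma<1$ and $\Sigma$ is continuous at $\theta$ with $\Sigma(\theta)=\sigma^2I$, the upper limit equals $b(c\sigma^2\chi/2)^\gamma$.*

Indeed, $N_n\asymp n^\chi$, and (VI) holds. For example, let $f(u,v)=u^2+v^4$, $\Sigma=\sigma^2I$ and $a_n=n^{-1/2}$. Then

$$\limsup\frac{|x_n|^4}{a_n\log n}=\frac{\sigma^2}8,\qquad\text{whereas by Theorem 3}\qquad\limsup\frac{f(x_n)}{a_n\log n}=\frac{\sigma^2}4.$$

The steep direction gets more independent trials. Its fluctuations are $o(r_n)$, so Theorem 3 needs a separate argument. We let the parameter of the envelope vary with time, as is done in [11]. The first step below is a bound of the kind proved in [12] for smooth $f$.

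**PROOF of Theorem 3.** Now put $\chi=1-2\alpha+2\alpha/\beta$, so that $0<\chi<1$. For large $n$ write $a=a_n$, $\ell=\log n$ and $\varepsilon=a\ell$. Fix $0<\delta<\frac14$.

Let $a\le\lambda'\le\lambda\le\lambda'+\delta a$, and put $s=\nabla F_\lambda(x_k)$ and $\vartheta=\lambda/\lambda'\le1+\delta$. Using the minimizer for $F_\lambda(x_k)$ as a competitor, we obtain

$$F_{\lambda'}(x_{k+1})\le F_\lambda(x_k)+Y_k+\frac{G^2a_k^2}{2\lambda'},\qquad Y_k=\vartheta\Big(\frac{\delta a}2|s|^2-a_k\langle s,y_k\rangle\Big).\tag{12}$$

We use this only for $k=n+o(n)$, so $a_k\sim a$. Let $\Lambda=2(1-2\delta)/(\bar\sigma^2a)$, and suppose that the conditional mean of $\exp\langle v,M(x_k)-y_k\rangle$ is at most $\exp(\bar\sigma^2|v|^2/2)$ for $v=\Lambda\vartheta a_ks$. By (11), the conditional mean of $\exp(\Lambda Y_k)$ is then at most

$$\exp\Big[\Lambda\vartheta|s|^2\Big(\frac{\delta a}2-a_k+(1-2\delta)\vartheta\frac{a_k^2}a\Big)\Big]\le1.$$

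By the maximal inequality for supermartingales, for $u>0$ and any fixed initial index,

$$P(\text{some partial sum of the }Y_k\text{ exceeds }u\varepsilon)\le n^{-2(1-2\delta)u/\bar\sigma^2}.\tag{13}$$

*First step: a crude bound.* By Hoeffding's lemma we may take $\bar\sigma=G$. With $\delta=\frac18$, let $\lambda$ decrease by $\delta a$ at each step, from about $\lambda^*=na/\sqrt\ell$ to the value $a$, reached at time $n$. This takes $o(n)$ steps.

At the start $F_\lambda(x)\le|x|^2/(2\lambda)=O(a\sqrt\ell)=o(\varepsilon)$, because $na^2\ge c^2$. The last terms of (12) add up to $O(\varepsilon)$, and $f\le F_a+G^2a/2$. By (13) and the Borel–Cantelli lemma there is a constant $C_1\ge\sigma^2$ such that, with probability 1, for all large $n$

$$x_k\in S:=S(C_1\varepsilon)\qquad(n/2\le k\le2n).$$

*Second step: only $d$ scales matter.* The assumption on $f$ and convexity give $f(2x)\le Cf(x)$ near $0$, and $-S\subset CS$. By John's theorem, applied to $S\cap(-S)$, there is an ellipsoid $\mathcal E$ centred at $0$ with $\mathcal E\subset S\subset C\mathcal E$. Use its axes as coordinates, let $\rho_1\le\dots\le\rho_d$ be its semi-axes, and put $\tau_i=\rho_i^2/\varepsilon$. Then $\rho_1\asymp\varepsilon^{1/\beta}$, so

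$$\varepsilon/\rho_1\to0,\qquad\tau_1/a=n^{1-\chi+o(1)}.$$

Since $f\le C\varepsilon$ on $S+\mathcal E\subset2S$, every subgradient $s$ at a point of $S$ satisfies $|s_i|\le C\varepsilon/\rho_i$. If $x\in S$, the minimizer $p$ for $F_\lambda(x)$ also lies in $S$. So $s=(x-p)/\lambda$ satisfies both this bound and $|s_i|\le C\rho_i/\lambda$. Consequently

$$-\frac{\partial F_\lambda(x)}{\partial\lambda}\le\frac{C\varepsilon}\lambda\sum_i\min\Big(\frac\lambda{\tau_i},\frac{\tau_i}\lambda\Big)\qquad(x\in S).\tag{14}$$

Call $\lambda$ *remote* if it differs from every $\tau_i$ by a factor of at least $\ell/2$. The integral of the right side of (14) over all remote $\lambda$ is $O(\varepsilon/\ell)$.

*Third step: the upper bound.* Put $\lambda_*=\tau_1/\ell$. From the progression $\lambda_*+j\delta a\le\lambda^*$, $j\ge0$, retain only the terms within a factor $\ell$ of some $\tau_i$. Let $\lambda$ run down through the retained terms, one per step, reaching $\lambda_*$ at time $n$. Then keep it equal to $\lambda_*$ for $\lceil\lambda_*/a\rceil$ more steps. Stop if $x_k$ leaves $S$.

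When a step from $\lambda$ to $\lambda'$ skips deleted terms, first lower the parameter to $\lambda'+\delta a$ with $x_k$ fixed, and then apply (12). The values skipped are remote. So are those between the top of the progression and the largest retained term, and those in $(0,\lambda_*]$. By (14), all these changes together increase the envelope by $O(\varepsilon/\ell)$.

The last terms of (12) now add up to $O(\delta^{-1}a\log\ell)=o(\varepsilon)$. Thus, unless we have stopped, $f(x_k)$ is at most $o(\varepsilon)$ plus a partial sum of the $Y$'s, for $n\le k\le n+\lambda_*/a$.

On $S$ we have $|s|\to0$ uniformly, and the covariance of $y_k$ tends to $\sigma^2I$. So (13) holds for the stopped sums with any $\bar\sigma>\sigma$. The interval $[n,2n]$ is covered by $n^{\chi+o(1)}$ ranges of $k$ of the above kind. The Borel–Cantelli lemma gives

$$\limsup\frac{f(x_n)}{a_n\log n}\le\frac{\chi\bar\sigma^2}{2(1-2\delta)}.$$

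Let $\delta\to0$ and $\bar\sigma\to\sigma$.

*Fourth step: the lower bound.* Put $\gamma=(1-4\delta)\chi\sigma^2\varepsilon/2$, $n'=n+\lceil A\tau_1/a\rceil$ and $T=(t_{n'}-t_n)/2$. Suppose $f(x_n)<\gamma$. Moving from $x_n$ along the shortest axis of $\mathcal E$, we find a point $p$ with $f(p)=\gamma$ and $|p-x_n|\le C\rho_1$.

By (6), $\Phi_T(p)$ can be approached from $x_n$ in time $T$ at cost at most $C\varepsilon/A\le\delta\chi\varepsilon$, if $A$ is large. The free path from $p$ has speed at most $C\varepsilon/\rho_1=o(1)$. As in the proof of Theorem 2, we can follow it backwards at cost at most $(1+o(1))2\gamma/\sigma^2$. We obtain a path of duration $2T$ from $x_n$ that ends arbitrarily near $p$. It stays within $|x_n|+R(\varepsilon)=o(1)$ of $0$.

Lemma 4(b) applies with $H^*=(1-2\delta)\chi\ell$, $b=\delta\rho_1/2$ and $\Delta=o(\rho_1)$. It shows that $|x_{n'}-p|\le\delta\rho_1$ with conditional probability at least $n^{-(1-\delta)\chi}$. In that case the subgradient inequality at $p$ gives $f(x_{n'})\ge\gamma-C\delta\varepsilon$.

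There are $n^{\chi+o(1)}$ consecutive blocks of this kind in $[n,2n]$. By Lévy's lemma, with probability 1 we have $f(x_n)\ge\gamma$ or $f(x_{n'})\ge\gamma-C\delta\varepsilon$ for infinitely many blocks. Let $\delta\to0$. ∎

**PROOF of Theorem 4.** Put $\gamma=(2\alpha-1)/4$ and choose $\beta_+>\beta_->1/\gamma$. Let $X=[-1,1]$ and

$$M(x)=x^{1+\beta_+}\quad(x\ge0),\qquad M(x)=-|x|^{1+\beta_-}\quad(x<0).$$

Let $e=0$ and $g=M+\zeta$, where $\zeta=\pm2$ with equal probabilities. Conditions (I)–(V) hold.

Put $T_n=\sum_{k\ge n}a_k\zeta_k$. By Hoeffding's inequality, for large $m$ the event $\{|T_n|\le n^{-\gamma}\text{ for all }n\ge m\}$ has positive probability. It is independent of $x_m$. Each step can be directed either way by the sign of $\zeta_k$, so $x_m\in[\frac14,\frac12]$ also has positive probability for large $m$. Let $E_+$ be the intersection of these two events.

On $E_+$ put $u_n=x_n-T_n$. As long as $|T_n|\le u_n/2$ and the projection is inactive, we have $u_{n+1}=u_n-a_nM(x_n)$ with $M(x_n)\asymp u_n^{1+\beta_+}$. Therefore

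$$u_{n+1}^{-\beta_+}-u_n^{-\beta_+}\asymp a_n,$$

with constants independent of $m$. For large $m$ this gives $u_{n+1}\ge(Cn)^{-1/\beta_+}\ge2(n+1)^{-\gamma}$ and $0<u_{n+1}+T_{n+1}<1$. Both provisos thus hold for all $n\ge m$ by induction, and $|x_n|\asymp t_n^{-1/\beta_+}$ on $E_+$.

In the same way $|x_n|\asymp t_n^{-1/\beta_-}$ on an event $E_-$ of positive probability. If $\limsup|x_n|/b_n$ is finite on $E_+$, then $t_n^{-1/\beta_+}=O(b_n)$, and so $|x_n|/b_n\to0$ on $E_-$. ∎
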